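\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vt}{\mathbf{t}}\newcommand{\vp}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}\newcommand{\M}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\ad}{ad}

\begin{document}
\title{Signed Gradient Regularization Steers Gradient Descent Across Generic Manifolds of Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Signed Gradient Regularization}
\institute{}
\maketitle

\begin{abstract}
Gradient regularization adds $\lambda\|\nabla f\|^2$ to a loss $f$ in the hope of reaching flatter minima. When the minimizers form a manifold, as in overparameterized models, the known mechanism is a local drift that can stop at any local minimum of the sharpness. We show that letting $\lambda$ change sign removes this limitation. We consider a smooth loss with a compact, connected, nondegenerate manifold of minima of codimension at least two, and a fixed small step-size. Two results hold for almost every small perturbation of the loss within a finite-dimensional family that preserves the manifold. First, from every non-stationary point near the manifold, the scalars $\lambda_k$ alone can make the iterates converge to any prescribed minimizer in an open dense subset, using only short steps near the manifold. Second, a random rule for $\lambda_k$ that reads only the gradient norm converges almost surely from almost every such point. Under slow annealing, the sharpness of its limit is, with high probability, arbitrarily close to the global minimum over the manifold. Negative coefficients are necessary: on an open set of losses, no rule with non-negative coefficients and step-sizes can achieve this by short steps near the manifold. We give no polynomial bound on the running time.
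\keywords{Numerical Optimization \and Gradient Regularization \and Flat Minima \and Controllability.}
\end{abstract}

\section{Introduction}

Gradient descent (GD) is routinely applied to models with more parameters than data. The minimizers of such a loss typically form a manifold, and the optimizer decides which point of it is returned. Flat minimizers are often preferred \cite{flat}, and one way to encourage them is to penalize the gradient norm \cite{barrett,zhao,karakida}. Saxena, Bodas and Yardi \cite{cgd} study GD on $f+\lambda\|\nabla f\|^2$ as a line-search method, called Constrained Gradient Descent (CGD). They regard $\lambda$ as a control, expect the method to find flatter minima, and suggest mixing positive and negative values of $\lambda$. We ask how much this one scalar can control.

To see the idea, take the valley $f(u,v)=\frac12\sigma(u)v^2$. Its minimizers are the points $(u,0)$, with sharpness $\sigma(u)$. To leading order in $v$, a CGD step with step-size $\alpha$ is
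\[
v\mapsto(1-\alpha\sigma-2\alpha\lambda\sigma^2)\,v,\qquad
u\mapsto u-\tfrac{\alpha}{2}(1+4\lambda\sigma)\,\sigma'v^2 .
\]
For $\lambda\ge0$ the coordinate $u$ moves towards lower sharpness, so it stops at the first local minimum of $\sigma$. For $\lambda=-1/(2\sigma)$ the iterate hovers at constant height and $u$ moves towards \emph{higher} sharpness. The relation $\sigma=-1/(2\lambda)$ is the one that characterizes fictitious stationary points in \cite[Lemma~1]{cgd}. Here it lets the iterate climb out of a poor well. With two or more normal directions, we can move both ways along the gradient of each Hessian eigenvalue. These motions generically do not commute, and together they reach every direction of the manifold, whatever its dimension.

A drift towards lower sharpness has been established for label noise \cite{damian,lwa}, for the edge of stability \cite{alp}, for sharpness-aware minimization \cite{blb,wml} and for random perturbations \cite{ajs}; see \cite{josz,macdonald,caporali} for recent work on step-sizes. These mechanisms are local, and global conclusions use special structure, as in \cite{gatmiry}. Stability theory \cite{wu,chemnitz} identifies the minimizers that can be limits, but does not show that a run reaches one. Injected vector-valued noise can move the iterates between wells \cite{wang}. Josz and Ouyang \cite{reach} reach a prescribed local minimum by choosing the initial point, whereas our initial point is given. Negative gradient regularization has recently been studied for acceleration \cite{negative}. Our random rule is close in spirit to Sumi's theorem \cite{sumi} that random damping makes Newton's method globally convergent in one complex variable.

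Our contributions, for a nondegenerate manifold of minima of codimension at least two, are as follows:
\begin{itemize}
\item For generic losses, signed coefficients steer CGD from any nearby non-stationary point to any minimizer in an open dense set (Theorem~\ref{thm:control}).
\item On a compact connected manifold, almost every small perturbation from an explicit family makes the loss generic (Theorem~\ref{thm:generic}).
\item For such losses, a random variant of CGD converges to a nearly flattest point of the whole manifold with high probability, from almost every nearby point (Theorem~\ref{thm:flat}). It never evaluates the sharpness.
\item With non-negative coefficients and short steps near the manifold, this is impossible on an open set of losses, even with adaptive step-sizes (Theorem~\ref{thm:barrier}).
\end{itemize}
The next section fixes the setting. We then prove the three positive results, revisit ordinary gradient regularization, and end with open questions.

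\section{Notation and Preliminaries}

Vectors are written in boldface and $\|\cdot\|$ is the Euclidean norm. The Hessian of $f$ is $H$ and its third derivative is $D^3f$. We abbreviate $\nabla f(\vx_k)$ and $H(\vx_k)$ to $\nabla f_k$ and $H_k$. The CGD update is $\vx_{k+1}=F_{\lambda_k}(\vx_k)$, where
\begin{equation}
F_\lambda(\vx)=\vx-\alpha\big(I_n+2\lambda H(\vx)\big)\nabla f(\vx).
\end{equation}
Thus $T=F_0$ is the GD map. We do not impose the descent check of \cite[Algorithm~1]{cgd}, since our iterates must sometimes increase the loss slightly.

\subsection{Manifolds of Minima}

The following assumptions hold throughout. The loss $f:\R^n\to\R$ is $C^\infty$. It vanishes, together with its gradient, on a smooth embedded submanifold $\M$ without boundary, of dimension $d\ge1$ and codimension $m=n-d\ge2$. On $\M$ the Hessian has $m$ positive eigenvalues $\sigma_1\ge\dots\ge\sigma_m$, and the step-size satisfies $0<\alpha\sigma_1<1$. The kernel of $H(\vz)$ is then the tangent space at $\vz\in\M$, and $\Pi_\vz$ denotes the orthogonal projection onto it. We call $\sigma_1$ the \emph{sharpness}. The main example is $f=\frac12\|R\|^2$, where the residual $R:\R^n\to\R^m$ has a Jacobian of full rank at its zeros.

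We use a standard fact about attracting manifolds of fixed points \cite{falconer,hps}. Every neighbourhood of $\M$ contains an open neighbourhood $\cU$ such that:
\begin{itemize}
\item $T$ is a local diffeomorphism of $\cU$ into itself, and maps $\cU\setminus\M$ into itself;
\item $\Gamma=\lim_kT^k$ exists on $\cU$ and is a $C^2$ submersion onto $\M$, with $D\Gamma(\vz)=\Pi_\vz$ for $\vz\in\M$.
\end{itemize}
We fix such a $\cU$. The limit map $\Phi$ of gradient flow is likewise $C^2$ near $\M$, with $D\Phi(\vz)=\Pi_\vz$. When $\M$ is compact and connected, we take $\cU$ to be the component containing $\M$ of a small open sublevel set of $f$. On this set, $\|\nabla f\|$, $\|\nabla f\circ T\|$, $\sqrt f$ and $\dist(\cdot,\M)$ are comparable up to constants, and $f\circ T\le f$.

Where $\sigma_i$ is simple, with unit eigenvector $\ve_i$, its gradient on $\M$ is
\begin{equation}
X_i(\vz)=\nabla_{\!\M}\,\sigma_i(\vz)=\Pi_\vz D^3f(\vz)[\ve_i,\ve_i].\label{eq:X}
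\end{equation}

\begin{definition}\label{def:generic}
A point $\vz\in\M$ is \emph{regular} if $\sigma_1,\dots,\sigma_m$ are distinct at $\vz$, and $X_1,\dots,X_m$ together with their iterated Lie brackets span the tangent space at $\vz$. The loss is \emph{generic} if
\begin{enumerate}
\item[(a)] the open set of regular points is connected and dense in $\M$, and
\item[(b)] for each $\vx_0\in\cU\setminus\M$, the map $(\lambda_0,\dots,\lambda_{2n-1})\mapsto\vx_{2n}$ has a derivative of rank $n$ at the origin.
\end{enumerate}
\end{definition}

\subsection{Tools from Control and Dynamics}

We use the following classical results.
\begin{description}
\item[Nagumo's theorem \cite{brezis}.] Let $Z$ be a relatively closed subset of an embedded manifold and $X$ a smooth tangent vector field. If $\dist(\vz+tX(\vz),Z)=o(t)$ as $t\downarrow0$ for all $\vz\in Z$, then the forward flow of $X$ preserves $Z$.
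\item[Chow--Rashevskii theorem \cite{agrachev}.] If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward and backward flow segments of these fields.
\item[Parametric transversality \cite{hirsch}.] Let $\Psi(\vx,P)$ be smooth on an open set, with surjective derivative in the finite-dimensional parameter $P$. Let $\Sigma$ be a finite union of submanifolds of codimension at least $c$. For almost every $P$, the set $\{\vx:\Psi(\vx,P)\in\Sigma\}$ is also such a union. In particular, it is empty if $c$ exceeds the dimension of the $\vx$-space.
\item[Centre-stable manifold theorem \cite{shub}.] Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then that point has a neighbourhood $B$ such that the points whose forward orbits stay in $B$ form a Lebesgue null set.
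\end{description}

\section{Signed Constrained Gradient Descent}

Fix $\epsilon>0$. We allow the penalty to act only when its effect is small, that is, when
\begin{equation}
\lambda=0\qquad\text{or}\qquad\max\{1,|\lambda|\}\,\|\nabla f(\vx)\|<\epsilon.\label{eq:gate}
\end{equation}
A step from $\vx$ to $F_\lambda(\vx)$ is \emph{admissible} if \eqref{eq:gate} holds and both points lie in $\cU\setminus\M$. Suppose that $\M$ is compact and connected and $\epsilon$ is small. Then an admissible run follows GD until the gradient norm drops below $\epsilon$. From then on, its steps and its distance to $\M$ are $O(\epsilon)$.

For the next three lemmas, fix a nonempty open set $O\subseteq\cU\setminus\M$. Let $\cR$ be the set of points reachable from $O$ by finitely many admissible steps, let $\overline\cR$ be its closure in $\cU$, and let $Z=\overline\cR\cap\M$.

\begin{lemma}\label{lem:closure}
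The interior of $\cR$ is dense in $\overline\cR$. If $\vx\in\overline\cR$ and $\lambda$ satisfy \eqref{eq:gate} and $F_\lambda(\vx)\in\cU$, then $F_\lambda(\vx)\in\overline\cR$. In particular, $\Gamma(\overline\cR)\subseteq Z$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the closure in $\cU$ of the interior of $\cR$. We first prove the second assertion for $\mathcal C$. Approximate $\vx\in\mathcal C$ by an interior point $\vx'$ of $\cR$. The polynomial $\lambda'\mapsto\det DF_{\lambda'}(\vx')$ is nonzero at $0$. We can therefore choose $\lambda'$ arbitrarily close to $\lambda$, and equal to $0$ if $\lambda=0$, such that $DF_{\lambda'}(\vx')$ is invertible. Then $F_{\lambda'}$ maps a small neighbourhood of $\vx'$ onto an open set. Removing $\M$ from this set leaves an open subset of $\cR$ whose closure contains $F_{\lambda'}(\vx')$. Passing to the limit gives $F_\lambda(\vx)\in\mathcal C$.

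Since $O\subseteq\mathcal C$, induction on the number of steps gives $\cR\subseteq\mathcal C$. Hence $\mathcal C=\overline\cR$. The last assertion follows by iterating $T$. \qed
\end{proof}

We next show that one scalar suffices to excite any normal direction. The difficulty is that some normal coordinates of a reachable point may be far smaller than the nonlinear terms, so that linearization says nothing about them.

\begin{lemma}\label{lem:excite}
Let $\vz\in Z$ and suppose that $\sigma_1,\dots,\sigma_m$ are distinct at $\vz$. Then $\vz+\vy\in\overline\cR$ for every sufficiently small vector $\vy$ normal to $\M$ at $\vz$.
\end{lemma}
\begin{proof}
Near $\vz$, use coordinates $(\vu,\vv)\in\M\times\R^m$ given by $\vx=\vu+\sum_jv_j\ve_j(\vu)$. Each $F_\lambda$ fixes $\M$ pointwise. To first order in $\vv$, it multiplies $v_j$ by
\[
\mu_j(\vu,\lambda)=1-\alpha\sigma_j(\vu)-2\alpha\lambda\sigma_j(\vu)^2 .
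\]
At $\vz$ this multiplier vanishes only for $\lambda=\ell_j$, where
\begin{equation}
\ell_j=\frac{1-\alpha\sigma_j}{2\alpha\sigma_j^2}.\label{eq:ell}
\end{equation}
The right side is strictly decreasing in $\sigma_j\in(0,1/\alpha)$, so the $\ell_j$ are distinct.

Let $K\subseteq\R^m$ be the cone of all limits of $\vv^l/r_l$, where $(\vu^l,\vv^l)\in\overline\cR$, $\vu^l\to\vz$ and $0<r_l\to0$. It contains a nonzero vector, because $\vz$ is a limit of points of $\cR$ and these lie off $\M$. Choose $\vw^0\in K$ whose support $S$ is as large as possible.

For $\vt\in\R^S$, apply the $|S|$ steps with coefficients $t_i$, in a fixed order, to the point $(\vu,r\vw)$. Write the final normal coordinate as $rG(r,\vu,\vw,\vt)$. The map $G$ extends smoothly to $r=0$, where
\begin{equation}
G_j(0,\vu,\vw,\vt)=w_j\prod_{i\in S}\mu_j(\vu,t_i).\label{eq:G}
\end{equation}
For bounded $\vw,\vt$ and small $r$, these steps preserve $\overline\cR$ by Lemma~\ref{lem:closure}. At $(0,\vz,\vw^0,(\ell_i)_{i\in S})$ we have $G=0$, and $\partial G_S/\partial\vt$ is diagonal and invertible.

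Suppose that the complement $S^c$ is nonempty, and let $\mathbf1\in\R^S$ be the all-ones vector. By the implicit function theorem, there is $\tau_0>0$ such that $G_S=\tau\mathbf1$ can be solved smoothly for $\vt$ when $|\tau|\le\tau_0$ and $(r,\vu,\vw)$ is near $(0,\vz,\vw^0)$. Let $E(r,\vu,\vw,\tau)$ be the resulting value of $G_{S^c}$. Since $\vw^0_{S^c}=0$, equation \eqref{eq:G} gives
\[
E(0,\vz,\vw^0,\tau)=0,\qquad
\frac{\partial E}{\partial\vw_{S^c}}(0,\vz,\vw^0,0)=\operatorname{diag}\Big(\prod_{i\in S}\mu_j(\vz,\ell_i)\Big)_{j\in S^c}.
\]
This matrix is invertible. Hence, for $(r,\vu)$ near $(0,\vz)$, the zero set of $E(r,\vu,\cdot,0)$ has empty interior near $\vw^0$. By Lemma~\ref{lem:closure}, we can realize $\vw^0$ by interior points $(\vu^l,r_l\vw^l)$ of $\cR$. After perturbing them, we may assume that $E(r_l,\vu^l,\vw^l,0)\ne0$.

The function $\tau\mapsto\|E(r_l,\vu^l,\vw^l,\tau)\|-\tau$ is positive at $0$, and negative at $\tau_0$ for large $l$. It therefore vanishes at some $\tau_l\in(0,\tau_0)$. We obtain points of $\overline\cR$ that tend to $\vz$ and have normal coordinate $r_l\tau_l(\mathbf1,\vp^l)$ with $\|\vp^l\|=1$. Along a subsequence, this gives a vector $(\mathbf1,\vp)\in K$ whose support is larger than $S$, a contradiction.

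Thus $S=\{1,\dots,m\}$. The values $G(0,\vz,\vw^0,\vt)$ belong to $K$ and cover a neighbourhood of $0$, so $K=\R^m$. Identify $\R^m$ with the normal space at $\vz$ and choose $\vw$ with $-2\alpha H(\vz)^2\vw=\vy$. There are points $\vx^l\in\overline\cR$ with $\vx^l\to\vz$ and $\nabla f(\vx^l)=r_l(H(\vz)\vw+o(1))$. For small $\vy$ and large $l$, the coefficient $1/r_l$ satisfies \eqref{eq:gate}. Since $F_{1/r_l}(\vx^l)\to\vz+\vy$, Lemma~\ref{lem:closure} completes the proof. \qed
\end{proof}

The following lemma is the only place in the steering argument that needs a negative coefficient.

\begin{lemma}\label{lem:drift}
Let $\vz$ be as in Lemma~\ref{lem:excite}. For each $i$ and both signs, we have $\dist(\vz\pm tX_i(\vz),Z)=o(t)$ as $t\downarrow0$.
\end{lemma}
\begin{proof}
All eigenvalues and vector fields are evaluated at $\vz$. Suppose that $\vx=\vz+r\ve_i+O(r^2)$. Taylor expansion, $\Pi_\vz H(\vz)=0$ and \eqref{eq:X} give
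\[
\Pi_\vz\nabla f(\vx)=\tfrac12r^2X_i+O(r^3),\qquad
\Pi_\vz H(\vx)\nabla f(\vx)=\sigma_ir^2X_i+O(r^3).
\]
For fixed $\lambda$, we therefore have $F_\lambda(\vx)=\vz+\mu_i(\vz,\lambda)r\ve_i+O(r^2)$ and
\begin{equation}
\Pi_\vz\big(F_\lambda(\vx)-\vx\big)=-\tfrac\alpha2(1+4\lambda\sigma_i)\,r^2X_i+O(r^3).\label{eq:drift}
\end{equation}
Start at $\vz+r\ve_i$, which lies in $\overline\cR$ for small $r$ by Lemma~\ref{lem:excite}. Take a fixed number $N\ge0$ of steps with $\lambda=-1/(2\sigma_i)$, for which $\mu_i=1$. Then take one step with the coefficient $\ell_i$ of \eqref{eq:ell}, for which $\mu_i=0$. The final point $\vx'$ lies in $\overline\cR$ and equals $\vz+O(r^2)$. Summing \eqref{eq:drift} gives
\[
\Gamma(\vx')=\vz+\Pi_\vz(\vx'-\vz)+O(r^4)
=\vz+\Big(\frac{(N+1)\alpha}{2}-\frac1{\sigma_i}\Big)r^2X_i+O(r^3).
\]
This point belongs to $Z$ by Lemma~\ref{lem:closure}. The coefficient in parentheses is negative for $N=0$ and positive for $N\ge2/(\alpha\sigma_i)$. \qed
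\end{proof}

\subsection{Controllability of CGD}

The next theorem does not require $\M$ to be compact.

\begin{theorem}\label{thm:control}
For every $\epsilon>0$, the following statements hold.
\begin{enumerate}
\item Let $\M_0$ be a connected component of the set of regular points and let $W\subseteq\M_0$ be nonempty and open. From every point of an open dense subset of $\Gamma^{-1}(\M_0)$, there are finitely many admissible steps after which GD converges to a point of $W$.
\item If $f$ is generic, then for every $\vx_0\in\cU\setminus\M$ and every regular $\vz^*\in\M$, there is a sequence of admissible steps with $\vx_k\to\vz^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal S_W\subseteq\cU\setminus\M$ be the set of points from which finitely many admissible steps reach $\Gamma^{-1}(W)$. It is open, because admissibility of a fixed coefficient is an open condition on the point.

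Take any nonempty open $O\subseteq\Gamma^{-1}(\M_0)\setminus\M$, and form $\cR$ and $Z$ as above. The set $Z\cap\M_0$ is closed in $\M_0$, and it is nonempty because it contains $\Gamma(O)$. By Lemma~\ref{lem:drift} and Nagumo's theorem, it is preserved by the flows of all $\pm X_i$ on $\M_0$. The Chow--Rashevskii theorem gives $Z\supseteq\M_0$. Hence $\cR$ meets the open set $\Gamma^{-1}(W)$, so $O$ meets $\mathcal S_W$. This proves the first statement.

Now let $f$ be generic. Since $\M_0$ is dense and $\Gamma$ is an open map, $\mathcal S_W$ is dense in $\cU$. From any $\vx_0\in\cU\setminus\M$, run GD until all remaining gradients along its orbit have norm below $\epsilon$. By Definition~\ref{def:generic}(b), the next $2n$ steps, taken with small coefficients, reach a set with nonempty interior. This set meets $\mathcal S_W$. Therefore
\begin{equation}
\mathcal S_W=\cU\setminus\M.\label{eq:all}
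\end{equation}

Finally, choose connected open neighbourhoods $W_1\supseteq W_2\supseteq\cdots$ of $\vz^*$ in $\M_0$. Choose neighbourhoods $\cU_j\subseteq\cU$ of the manifolds $W_j$ as in Section~2.1, arranging that their diameters tend to zero. The loss is generic for each pair $(W_j,\cU_j)$. By \eqref{eq:all}, followed by GD steps, we can enter $\cU_1$. By \eqref{eq:all} for the pair $(W_j,\cU_j)$, we can pass from $\cU_j\setminus\M$ into $\cU_{j+1}\setminus\M$ without leaving $\cU_j$. Concatenating these runs gives $\vx_k\to\vz^*$. \qed
\end{proof}

\begin{remark}
The first statement also holds for the Hessian-free update of CGD-FD \cite{cgd}, which replaces $H\nabla f$ by $(\nabla f(\vx+\rho\nabla f)-\nabla f)/\rho$ for a fixed $\rho>0$. This update is affine in $\lambda$ and has the same linearization on $\M$. The only change is that $4\lambda\sigma_i$ in \eqref{eq:drift} becomes $4\lambda\sigma_i(1+\rho\sigma_i/2)$. The two kinds of step in Lemma~\ref{lem:drift} still drift in opposite directions.
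\end{remark}

\subsection{Almost Every Loss Is Generic}

Let $R$ be a smooth vector-valued map whose zero set near $\M$ is $\M$, and whose derivative is injective on the normal spaces. One may take the residual of a least-squares loss, or $R=\nabla f$. For a symmetric matrix $P$ whose entries are polynomials of degree at most $6n$, put
\[
f_P(\vx)=f(\vx)+\tfrac12R(\vx)^TP(\vx)R(\vx).
\]
For least squares, this is a small reweighting of the residuals when $P$ is small. The dimension count below follows the classical idea that a generic pair of vector fields generates all directions \cite{lobry}.

\begin{theorem}\label{thm:generic}
Let $\M$ be compact and connected. For almost every sufficiently small $P$, the loss $f_P$ is generic on a sufficiently small neighbourhood $\cU$ of $\M$.
\end{theorem}
\begin{proof}
On $\M$, the Hessian of $f_P$ is $H+DR^TP\,DR$. The standing assumptions thus hold for small $P$. Below, all objects refer to $f_P$, and we apply parametric transversality in countably many local frames.

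\emph{Eigenvalues.} The constant term of $P$ varies the normal Hessian arbitrarily. Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. For almost every $P$, the same is therefore true, locally, of the closed set of points of $\M$ where two $\sigma_i$ coincide. Its complement $\M_0$ is dense and connected.

\emph{Brackets.} Fix $(\vz,P)$ with distinct eigenvalues, and a smooth function $\phi$ on $\M$ near $\vz$. Choose a smooth $\mathbf b$ with $DR^T\mathbf b=\ve_2$. Adding $t\phi\,\mathbf b\mathbf b^T$ to $P$ changes $\sigma_2$ by $t\phi$ and leaves $\sigma_1$ fixed. Extend this variation off $\M$ and replace it by its Taylor polynomial of degree $2d$ at $\vz$. It then belongs to our family and has the same effect on derivatives of order at most $2d$. The same construction applies with the indices exchanged.

In particular, $(X_1(\vz),X_2(\vz))$ has surjective derivative in $P$. Since $2d>d$, these two fields have no common zero for almost every $P$. Where $X_1(\vz)\neq0$, consider the $d\times2d$ matrix with columns
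\[
\ad_{X_1}^kX_2(\vz),\quad 0\le k<2d,\qquad\text{where }\ad_XY=[X,Y].
\]
If the Taylor series of $\phi$ begins in degree $k+1$, our variation fixes the columns before column $k$. It changes column $k$ at the rate $D^{k+1}\phi[X_1,\dots,X_1,\cdot\,]$, which can be any vector. The matrix thus has surjective derivative in $P$. Matrices of this size with rank below $d$ have codimension at least $d+1$, so almost every $P$ avoids them. Argue symmetrically where $X_2\ne0$. All points of $\M_0$ are then regular, which proves (a).

\emph{The endpoint map.} Fix a thin neighbourhood of $\M$, independent of the small $P$, and let $\vx_0\notin\M$ lie in it. The GD iterates $\vx_0,\dots,\vx_{2n-1}$ lie off $\M$, and they are distinct because the loss decreases strictly. Put $B_k=(I_n-\alpha H_k)^{-1}$. Up to a common invertible factor, the derivative in (b) has columns
\[
B_0B_1\cdots B_kH_k\nabla f_k,\qquad0\le k<2n.
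\]
By Hermite interpolation, a polynomial $p$ of degree at most $6n$ can have zero value, zero gradient and arbitrary Hessian at each of these $2n$ points. Since $R(\vx_k)\neq0$, adding $pI$ to $P$ varies the $H_k$ independently and fixes the orbit and its gradients. A variation $A$ of $H_k$ fixes the earlier columns. It changes column $k$ at the rate $B_0\cdots B_kAB_k\nabla f_k$, which can be any vector. So this $n\times2n$ matrix has surjective derivative in $P$. Rank deficiency has codimension at least $n+1$, and for almost every $P$ it occurs at no $\vx_0$. This proves (b). \qed
\end{proof}

\subsection{CGD-RS: A Variant with Random Signs}

Theorem~\ref{thm:control} chooses the coefficients with full knowledge of $f$. Algorithm~\ref{alg} chooses them from the gradient norm alone. Its default coefficient is $\lambda=-1/(2s)$, for which the normal multipliers on $\M$ are
\begin{equation}
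\mu_i=1-\alpha\sigma_i\Big(1-\frac{\sigma_i}{s}\Big)>0.\label{eq:threshold}
\end{equation}
Minimizers with $\sigma_1<s$ are then stable, and those with $\sigma_1>s$ are unstable. A random coefficient, which we call a \emph{kick}, is used with probability proportional to the gradient norm. Each kick raises the threshold $s$ by $\delta$, so the smallest sharpness need not be known.

\begin{algorithm}[!htb]
\caption{Constrained Gradient Descent with Random Signs (CGD-RS)}\label{alg}
\textbf{Input}: Loss $f$, initial point $\vx_0$, step-size $\alpha$, tolerance $\epsilon$, initial threshold $s_0>0$, annealing speed $\delta\ge0$.
\begin{algorithmic}[1]
\State $s\gets s_0$
\For{$k=0,1,2,\dots$}
\State $p_k\gets\|\nabla f_k\|/\epsilon$; draw independent uniform $\zeta_k\in[0,1]$ and $\xi_k\in[-1,1]$
\If{$p_k\ge1$} $\lambda_k\gets0$
\ElsIf{$\zeta_k<p_k$} $\lambda_k\gets\xi_k/p_k$ and $s\gets s+\delta$ \Comment{Kick}
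\Else{} $\lambda_k\gets-1/(2s)$
\EndIf
\State $\vx_{k+1}\gets\vx_k-\alpha(I_n+2\lambda_kH_k)\nabla f_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:flat}
Let $\M$ be compact and connected, let $f$ be generic, and put $s^*=\min_\M\sigma_1$. For each $s_0>0$, all sufficiently small $\epsilon>0$, each $\delta\ge0$ and almost every $\vx_0\in\cU$, the iterates of CGD-RS satisfy the following.
\begin{enumerate}
\item If $\delta=0$ and $s_0>s^*$, they converge almost surely to a point $\vx_\infty\in\M$ with $\sigma_1(\vx_\infty)\le s_0$.
\item If $\delta>0$, they converge almost surely to a point $\vx_\infty\in\M$. For every $\eta>0$,
\[
\Pr\big[\sigma_1(\vx_\infty)>\max\{s^*,s_0\}+\eta\big]\le Ce^{-c/\delta},
\]
where $C,c>0$ depend on $f,\alpha,\epsilon,s_0,\eta$ but not on $\delta$ or $\vx_0$.
\end{enumerate}
Moreover, once the gradient norm has fallen below $\epsilon$, the loss remains at most $C_0\epsilon^2$, where $C_0$ is independent of $\epsilon$ and $\delta$.
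\end{theorem}
\begin{proof}
A step from a point with $p_k<1$ has length $O(\epsilon)$, and all other steps decrease $f$. This proves the last assertion and shows that the iterates stay in $\cU$. If $\vx=\vu+\vy$ with $\vy$ normal to $\M$ at $\vu$, then
\begin{equation}
\nabla f(\vx)=H(\vu)\vy+O(\|\vy\|^2),\qquad H(\vx)\nabla f(\vx)=H(\vu)^2\vy+O(\|\vy\|^2).\label{eq:normal}
\end{equation}
Both vectors thus make an angle $O(\|\vy\|)$ with the normal space. Fix $s'>s^*$ and a regular point $\vz$ with $\sigma_1(\vz)<s'$.

\emph{Step 1: capture near $\vz$.} By \eqref{eq:threshold} and \eqref{eq:normal}, on some ball around $\vz$ the map $F_{-1/(2s)}$ contracts the gradient norm by a fixed factor below one, uniformly for $s\ge s'$. Its steps have length $O(\|\nabla f\|)$. From a smaller open ball $B$ around $\vz$, its orbits therefore stay in the first ball and satisfy $\sum_kp_k\le1/2$. If the algorithm is in $B$ with $s\ge s'$, it never kicks again with probability at least $\prod_k(1-p_k)\ge1/2$.

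\emph{Step 2: a kick moves away from $\M$.} A kick from $\vx$ lands at
\[
\vx(\xi)=T(\vx)-2\alpha\epsilon\,\xi\,H(\vx)\nabla f(\vx)/\|\nabla f(\vx)\|,\qquad\xi\in[-1,1].
\]
By \eqref{eq:normal}, this segment has length of order $\epsilon$ and is nearly normal. The Hessian varies by $O(\epsilon)$ along it. Hence $\|\nabla f(\vx(\xi))-\nabla f(\vx(\xi'))\|\ge c_1\epsilon|\xi-\xi'|$ for a constant $c_1>0$. With probability at least $1/2$, the kick thus lands in the compact set
\[
\mathcal K=\{\vx\in\cU: f(\vx)\le C_0\epsilon^2,\ \|\nabla f(\vx)\|\ge c_1\epsilon/2\}\subseteq\cU\setminus\M .
\]

\emph{Step 3: there are few kicks.} By Theorem~\ref{thm:control}, each point of $\mathcal K$ is joined to $B$ by finitely many admissible steps. Consider one such step, from $\vx$ with coefficient $\lambda$, and any neighbourhood of its endpoint. From all points close enough to $\vx$, the algorithm enters this neighbourhood with probability bounded below, whatever the value of $s$. Indeed, if $\lambda\ne0$, then $\lambda$ is interior to the range of a kick and $\nabla f(\vx)\neq0$. If $\lambda=0$, the algorithm either takes a GD step or can kick with a coefficient near $0$.

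Apply this backwards along each run, and cover $\mathcal K$ by finitely many of the resulting neighbourhoods. We obtain $N$ and $q>0$ such that, from anywhere in $\mathcal K$, the algorithm enters $B$ within $N$ steps with probability at least $q$. By Steps 1 and 2, a kick made with $s\ge s'$ is followed by at most $N$ further kicks with conditional probability at least $q/4$. The number $J$ of kicks made with $s\ge s'$ therefore satisfies
\begin{equation}
\Pr[J>j(N+1)]\le(1-q/4)^j,\qquad j=0,1,2,\dots\label{eq:J}
\end{equation}
Take $s'=s_0$ in the first case of the theorem, and $s'=s^*+\eta/2$ in the second. In both cases only finitely many kicks are made with $s<s'$. The total number of kicks is thus almost surely finite, and $s$ reaches a final value $s_\infty$.

\emph{Step 4: convergence.} The conditional Borel--Cantelli lemma now gives $\sum_{k:p_k<1}p_k<\infty$ almost surely. Each stretch of steps with $p_k\ge1$ is finite, because GD converges. It ends at a point with $p_k\in[c_2,1)$ for a constant $c_2>0$, because $\|\nabla f\circ T\|$ is comparable to $\|\nabla f\|$. So there are finitely many such stretches. Eventually $\vx_{k+1}=F_{-1/(2s_\infty)}(\vx_k)$, with summable gradient norms. Hence the iterates converge to some $\vx_\infty\in\M$.

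\emph{Step 5: the limit is stable.} We use the argument of \cite{lee}. Draw $\vx_0$ uniformly from $\cU$. We claim that each $\vx_k$ has an absolutely continuous law. The map $T$ is a local diffeomorphism. By \eqref{eq:threshold}, so is every $F_{-1/(2s)}$ with $s\ge s_0$ on the region where it is used, provided that $\epsilon$ is small. For kicks, $\det DF_\lambda(\vx)\ne0$ for almost every $(\vx,\lambda)$, as in Lemma~\ref{lem:closure}. The claim follows by induction and Fubini's theorem.

For each of the countably many possible values $s$ of $s_\infty$, cover $\{\vz\in\M:\sigma_1(\vz)>s\}$ by countably many neighbourhoods from the centre-stable manifold theorem for $F_{-1/(2s)}$. If $\sigma_1(\vx_\infty)>s_\infty$, then some $\vx_k$ lies in one of the associated null sets. This has probability zero. So for almost every $\vx_0$, we have $\sigma_1(\vx_\infty)\le s_\infty$ almost surely.

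This proves the first statement. For the second, combine \eqref{eq:J} with the bound $s_\infty\le\max\{s^*,s_0\}+\eta/2+\delta(J+1)$. \qed
\end{proof}

\section{A Barrier for Explicit Gradient Regularization}

Explicit gradient regularization \cite{barrett} uses $\lambda\ge0$. We now show that this restriction cannot be overcome by tuning, as long as the iterates take short steps near $\M$. Consider
\begin{equation}
\vx_{k+1}=\vx_k-\alpha_k(I_n+2\lambda_kH_k)\nabla f_k,\qquad\alpha_k\ge0,\quad\lambda_k\ge0.\label{eq:nonneg}
\end{equation}
The parameters may be unbounded, random, or chosen with full knowledge of $f$. Like Kreisler et al.\ \cite{kreisler} in their study of GD on scalar networks, we follow the gradient-flow limit $\Phi(\vx_k)$ of each iterate. The derivative identities for $\Phi$ are as in \cite{lwa}.

\begin{theorem}\label{thm:barrier}
Let $\M$ be compact, let $a:\M\to\R$ be smooth, and let $b\in\R$. Suppose that $D^3f[\nabla_{\!\M}a,\cdot,\cdot]$ is positive definite on the normal space at every point of $\{a=b\}$. Let $W$ be a component of $\{a<b\}$ and let $\vz\in W$. Then there is $\epsilon_1>0$ with the following property. If a sequence \eqref{eq:nonneg} starts within $\epsilon_1$ of $\vz$, stays within $\epsilon_1$ of $\M$ and takes steps of length at most $\epsilon_1$, then $\Phi(\vx_k)\in W$ for all $k$.
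\end{theorem}
\begin{proof}
The function $\psi=a\circ\Phi$ is constant along gradient flow, so $\nabla\psi^T\nabla f=0$. Differentiating once gives
\begin{equation}
\nabla^2\psi\,\nabla f+H\nabla\psi=0.\label{eq:psi}
\end{equation}
Differentiating again on $\M$, where $\nabla\psi=\nabla_{\!\M}a$, gives
\[
\nabla^2\psi\,H+H\,\nabla^2\psi=-D^3f[\nabla_{\!\M}a,\cdot,\cdot].
\]
Choose $b'\in(a(\vz),b)$ so that the positivity hypothesis holds on $\{b'\le a\le b\}$. Test the last identity on an eigenvector of the normal block of $\nabla^2\psi$. This shows that the block is negative definite on this compact set.

Suppose that $b'\le\psi(\vx_k)<b$, and put $\vp=\vx_{k+1}-\vx_k$. In the notation of \eqref{eq:normal}, the vector $(H(\vu)+2\lambda_kH(\vu)^2)\vy$ has norm at least a constant times $(1+\lambda_k)\|\vy\|$. So both $\nabla f_k$ and $\vp$ are nearly normal, uniformly in $\lambda_k\ge0$. For $t\in[0,1]$, Taylor's theorem and \eqref{eq:psi} give, at some intermediate point $\vx'$,
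\[
\psi(\vx_k+t\vp)-\psi(\vx_k)
=2t\alpha_k\lambda_k\,\nabla f_k^T\nabla^2\psi(\vx_k)\nabla f_k+\tfrac{t^2}{2}\,\vp^T\nabla^2\psi(\vx')\vp .
\]
For small $\epsilon_1$, both terms are non-positive. If instead $\psi(\vx_k)<b'$, a step of length at most $\epsilon_1$ cannot raise $\psi$ to $b$. Thus $\psi<b$ on the whole polygonal path through the iterates. The image of this path under $\Phi$ is connected and starts in $W$, so it stays in $W$. \qed
\end{proof}

Such barriers occur on every compact connected $\M$. Choose a positive smooth $a$ with a nondegenerate local minimum $\vz$ that is not global. Near $\M$, let $f(\vx)=\frac12a(\vu)\|\vx-\vu\|^2$, where $\vu$ is the nearest point of $\M$. Then $\sigma_1=a$, and $D^3f[\nabla_{\!\M}a,\cdot,\cdot]$ equals $\|\nabla_{\!\M}a\|^2I$ on the normal space. For a regular value $b$ slightly above $a(\vz)$, the theorem applies and $\min_{\overline W}\sigma_1>s^*$.

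Both properties are $C^3$-open among losses with manifold of minima $\M$. By Theorem~\ref{thm:generic}, they hold for some generic losses. On these losses, every run covered by Theorem~\ref{thm:barrier} that converges to $\M$ misses the optimal sharpness by a fixed margin. From almost all of the same initial points, CGD-RS closes this gap with high probability, although it takes equally short steps.

\section{Conclusions and Future Work}

On a generic manifold of minima, the coefficient of gradient regularization can select any regular minimizer, provided that it may change sign. On a compact manifold, this turns a local preference for flatness into a global guarantee.

Several questions remain. The constants in Theorem~\ref{thm:flat} come from compactness and may be very poor, so the theorem does not show that CGD-RS is efficient. We have not tested it numerically. Exact symmetries of a network can create invariant subspaces that violate Definition~\ref{def:generic}, and it would be useful to determine the components of the regular set for unperturbed architectures. It is also open whether Theorem~\ref{thm:flat} extends to non-compact or singular sets of minimizers, or to mini-batch gradients.

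\end{document}
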